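\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Data-Based LQR with a Diagonal State Weight Reduces to $3m+1$ Linear Solves and Can Be Cheaper than Model-Based LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the cost of computing the optimal gain of an unknown discrete-time linear system with $n$ states and $m$ inputs from one persistently excited trajectory of length $N$. The state weight is diagonal, or else the performance output is recorded. It is shown that $3m+1$ linear solves with Gram matrices of the data suffice, together with work that, for fixed $m$, is nearly linear in the size of the data. No initial stabilizing gain is needed. If $m$ is fixed and the data matrix is well conditioned, the whole computation takes nearly linear time, tolerates inverse-polynomial measurement noise, and uses working memory nearly linear in $N$. The model can be a harder input than the trajectory. We give single-input plants that have such trajectories with $N=2n+1$, but for which computing the gain from the model to inverse-polynomial accuracy is at least as hard as counting the triangles of an $n$-vertex graph. If the input is read row by row in $O(\log n)$ passes, the separation is unconditional: up to logarithmic factors, $n$ bits of memory suffice from the trajectory and $n^2$ are necessary from the model. Further reductions show that a linear solve cannot be avoided and that dense state weights restore the hardness.
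\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} optimal controller for an unknown plant can be obtained from measurements in two ways. Indirect methods estimate a model and then design a controller for it \cite{Dean}. Direct methods, many of which rest on Willems' Fundamental Lemma \cite{Willems}, pass from the measurements to the controller without a model \cite{DeTe20,DeTe21}. It is natural to ask what is gained by omitting the model.

For the linear quadratic regulator (LQR), the gain does not lie in the amount of data. Apart from a degenerate case, noise-free data determine the optimal gain only if they determine the model \cite{Waarde}, and with noisy data some standard model-free methods need more samples than identification does \cite{TuRecht}.

Lopez, Alsalti and M\"uller \cite{Lopez} drew attention to another resource, the number of operations. For $n$ states, $m$ inputs and $N$ samples, they count $O(N(n+m)^2)$ operations for their off-policy Q-learning algorithm, with the number of iterations regarded as a constant. This is far below the cost of methods based on linear matrix inequalities, but it is of the same order as the cost of least-squares identification followed by a Riccati solver. Later work has reduced the size of the regression in data-based policy iteration, for instance in continuous time \cite{WuZhuSu}. To our knowledge, however, the best bound available for $N=O(n)$ is $n^{\omega+o(1)}$, even for one input and well-conditioned data, and both routes attain it. Here $\omega$ is the exponent of matrix multiplication. It is known that $\omega<2.372$ \cite{Alman}, and a recent preprint gives $\omega\le 9/4$ \cite{OpenAI}.

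We show that the direct route can avoid matrix multiplication, and we give evidence that the indirect route cannot. The reason is a property that the methods above do not exploit: along one trajectory, the matrix of successor states is a shifted copy of the matrix of states. Our algorithms assume that the state weight is diagonal, or that the performance output is part of the record. The words \emph{nearly linear} hide powers of $\log(\kappa N/\varepsilon)$, where $\varepsilon$ is the accuracy and $\kappa$ is a known bound on the conditioning of the problem.

The contributions are the following. First, data-based LQR is reduced to $3m+1$ linear solves and, for fixed $m$, nearly linear additional work (Theorem~\ref{thmain}). If the plant is observable from one output, the input is exciting of order $2n+1$, and the controller may be given in input-output form, the solves are nearly linear as well (Theorem~\ref{thio}). Second, for fixed $m$ and a well-conditioned data matrix, the state-feedback gain is computed in a nearly linear number of bit operations, also under inverse-polynomial noise (Theorem~\ref{thbit}). Third, we exhibit plants covered by this result for which computing the gain from the exact model counts triangles in a graph (Theorem~\ref{thsep}). This separates the running times if $\omega>2$ and triangle detection needs time $n^{\omega-o(1)}$. For algorithms that read their input row by row in logarithmically many passes, it separates the memory requirements with no hypothesis. Finally, we show that solving a general linear system reduces to data-based LQR, that identification from a well-conditioned trajectory multiplies matrices, and that a dense state weight makes the data-based problem as hard as triangle counting (Theorem~\ref{thconv}).

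Several ingredients are known. Successive snapshots give a companion representation in dynamic mode decomposition \cite{Rowley}. Minimum-norm linear prediction has stable extraneous modes \cite{Kumaresan}, and Lemma~\ref{lemlift} is a quantitative version of this fact with inputs. Low rank of Riccati increments underlies the Chandrasekhar recursions \cite{MSK}, and doubling is classical \cite{Anderson}. The closest algorithmic work that we know is \cite{Bini}, where doubling is shown to preserve the displacement structure of a particular Riccati equation from transport theory. In our problem the plant has no structure, and the structure comes from the trajectory. Displacement structure and the fast Fourier transform (FFT) have also been used in subspace identification \cite{Cho} and in data-enabled predictive control \cite{Baros}. The passage from determinants to triangles follows \cite{Musco}.

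Section~\ref{secprel} states the problem and the tools. The algorithm is presented in Section~\ref{secalg} and analyzed in Section~\ref{secana}. Section~\ref{secio} treats controllers in input-output form, and Section~\ref{secrob} treats noise and rounding. Section~\ref{seccomp} contains the lower bounds, and Section~\ref{secconc} closes with the limitations.

\section{Notation and Preliminaries}
\label{secprel}

\subsection{Notation}
Norms are Euclidean or spectral, and $e_j$ is the $j$-th unit vector. The shift matrix $S$ satisfies $Se_j=e_{j+1}$ and maps the last unit vector to zero. Its size is clear from the context. In dimension $N$,
\begin{equation}
S^\top S=I-e_Ne_N^\top,\qquad SS^\top=I-e_1e_1^\top .
\label{shift}
\end{equation}
An \emph{operation} is an arithmetic operation, a square root or a comparison of real numbers. The letter $c$ denotes a positive absolute constant that may change from line to line.

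\subsection{The data-based LQR problem}
Consider the system and the cost
\begin{equation}
x_{k+1}=Ax_k+Bu_k,\qquad \sum_{k=0}^\infty\left(\|y_k\|^2+u_k^\top Ru_k\right),
\label{sys}
\end{equation}
where $x_k\in\R^n$, $u_k\in\R^m$, $y_k=Cx_k\in\R^p$ and $R\succ0$. Let $Q=C^\top C$. We assume that the algebraic Riccati equation has a stabilizing solution $P^*\succeq0$. This holds in the setting of \cite{Lopez}, where $(A,B)$ is controllable and $Q\succ0$. The optimal stabilizing feedback is $u=-K^*x$ with
\begin{equation*}
K^*=(R+B^\top P^*B)^{-1}B^\top P^*A,
\end{equation*}
and we write $A_*=A-BK^*$.

The matrices $A$ and $B$ are unknown. We are given $R$ and one trajectory, arranged as
\begin{align*}
X&=[x_0\ \cdots\ x_{N-1}], & X_+&=[x_1\ \cdots\ x_N],\\
U&=[u_0\ \cdots\ u_{N-1}], & Y&=[y_0\ \cdots\ y_{N-1}].
\end{align*}
If $Q$ is a known diagonal matrix, $Y=Q^{1/2}X$ is obtained by scaling rows and need not be recorded. Let $Z=[X^\top\ U^\top]^\top$.

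\begin{asm}
\label{asm}
The matrix $Z$ has full row rank. A number $\kappa\ge2$ is known that bounds $\sum_{k\ge0}\|A_*^k\|$ and the norms of $A$, $B$, $C$, $R$, $R^{-1}$, $P^*$, $Z$ and the pseudoinverse $Z^\dagger$.
\end{asm}

Since $XX^\top$ is a principal submatrix of $ZZ^\top$, also $\|X^\dagger\|\le\kappa$. If $Q\succ0$, the inequality $A_*^\top P^*A_*\preceq P^*-Q$ gives
\begin{equation}
\sum_{k\ge0}\|A_*^k\|\le2\left(\|P^*\|\,\|Q^{-1}\|\right)^{3/2}.
\label{decay}
\end{equation}
The rank condition can be enforced through the input. An input is persistently exciting (PE) of order $L$ if its block Hankel matrix of depth $L$ has full row rank.

\begin{lem}[\hspace{1sp}\cite{Willems}]
\label{lemwil}
If $(A,B)$ is controllable and $u_0,\ldots,u_{N-1}$ is PE of order $n+L$, then the vectors $(x_k,u_k,\ldots,u_{k+L-1})$, $0\le k\le N-L$, span $\R^{n+mL}$.
\end{lem}

Given $\varepsilon\in(0,1)$, the task is to find $\hat K$ with $\|\hat K-K^*\|\le\varepsilon$. Put
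\begin{equation*}
\vartheta=\kappa N/\varepsilon,\qquad \ell=\log_2\vartheta .
\end{equation*}
A quantity is \emph{moderate} if its norm is at most $\vartheta^c$. A \emph{data solve} is the solution, for one right-hand side, of a linear system with matrix $ZZ^\top$ or $XX^\top$. These Gram matrices need not be formed.

\subsection{Displacement structure}
For $M\in\R^{N\times N}$, let $\nabla M=M-SMS^\top$ \cite{KKM}. Then
\begin{equation}
M=\sum_{j=0}^{N-1}S^j(\nabla M)(S^\top)^j,\qquad \|M\|\le N\|\nabla M\| .
\label{recon}
\end{equation}
A \emph{generator of length $\alpha$} of $M$ is a pair $F_1,F_2\in\R^{N\times\alpha}$ with $\nabla M=F_1F_2^\top$. The matrices $I$ and $S$ have generators of length one, and a matrix of rank $r$ has one of length $2r$. From (\ref{shift}) one verifies
\begin{align}
\nabla(MM')&=(\nabla M)M'+SMS^\top(\nabla M')\nonumber\\
&\quad-SMe_Ne_N^\top M'S^\top,\label{prod}\\
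\nabla(M^{-1})&=M^{-1}e_1e_1^\top-M^{-1}DM^{-1}S^\top,\label{inv}
\end{align}
where $D=MS-SM=(\nabla M)S-SMe_Ne_N^\top$.

\begin{lem}[\hspace{1sp}\cite{Morf,Bitmead,Pan}]
\label{lemfast}
Let $M,M'\in\R^{N\times N}$ be given by generators of length $\alpha$.
\begin{enumerate}
\item A product of $M$ or $M^\top$ with a vector takes $O(\alpha N\log N)$ operations.
\item Generators of length $O(\alpha)$ of $M^\top$, $M+M'$, $MM'$ and, if $M$ is nonsingular, $M^{-1}$ can be computed in $O(\alpha^2N\log^2N)$ operations.
\item A generator of $M$ of length $\rank\nabla M$ can be computed in $O(\alpha^2N)$ operations.
\end{enumerate}
\end{lem}

The inversion algorithm in these references needs nonsingular leading principal submatrices. As usual, it is applied to $M^\top M$.

\section{A Doubling Algorithm in Data Coordinates}
\label{secalg}

In this section, the state is written as a combination $x=Xg$ of the recorded states. In the coordinates $g\in\R^N$ the dynamics are a shift plus a matrix of rank at most $m+1$, but the state weight becomes the dense matrix $Y^\top Y$. A suitable terminal cost removes this matrix from the computation.

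\subsection{Algorithm design}
Since $X_+=[A\ B]Z$, we have $B=X_+Z^\dagger[0\ \ I_m]^\top$. Define
\begin{equation}
\begin{gathered}
\Gamma=[h\ \ \cB]=X^\dagger[x_N\ \ B],\qquad
\Lambda=\begin{bmatrix}e_N^\top\\-U\end{bmatrix},\\
\cA=S+\Gamma\Lambda .
\end{gathered}
\label{lift}
\end{equation}
From $AX+BU=X_+=XS+x_Ne_N^\top$ it follows that
\begin{equation}
X\cA=AX,\qquad X\cB=B .
\label{inter}
\end{equation}
Thus, $X$ maps the trajectories of $g_{k+1}=\cA g_k+\cB u_k$ to trajectories of (\ref{sys}). For a small $\delta\in(0,1]$, we give this lifted system the stage cost
\begin{equation*}
f(g,u)=\|Yg\|^2+\delta\|g\|^2+u^\top Ru .
\end{equation*}
Its greedy gain and Riccati map are, for $P\succeq0$,
\begin{align*}
\cK(P)&=(R+\cB^\top P\cB)^{-1}\cB^\top P\cA,\\
\cR(P)&=Y^\top Y+\delta I+\cA^\top P(\cA-\cB\cK(P)).
\end{align*}
Multiplication by $R+\cB^\top P\cB$ verifies the identity
\begin{multline}
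\cK(P)-\cK(P')=(R+\cB^\top P\cB)^{-1}\cB^\top\\
\times(P-P')(\cA-\cB\cK(P')),
\label{gain}
\end{multline}
which holds for any system.

As terminal weight we take the solution of
\begin{equation}
V_0=Y^\top Y+\delta I+S^\top V_0S .
\label{v0}
\end{equation}
Let $\mathcal H_i$ be the symmetric Hankel matrix with rows $e_i^\top YS^j$, $j=0,\ldots,N-1$. Iterating (\ref{v0}) gives
\begin{equation}
V_0=\sum_{i=1}^p\mathcal H_i^2+\delta\diag(N,N-1,\ldots,1).
\label{hankel}
\end{equation}
Hence $V_0\succeq\delta I$, and the FFT multiplies $V_0$ by a vector in $O(pN\log N)$ operations. We never form $V_0$, and we use only the product $V_0\Gamma$.

Let $V_t=\cR^t(V_0)$ be the iterates of value iteration. For $g_0=g$, $u=(u_0,\ldots,u_{t-1})$ and $\mu\in\R^N$, define
\begin{align*}
C_t(g,u)&=\sum_{k=0}^{t-1}f(g_k,u_k)+g_t^\top V_0g_t-g^\top V_0g,\\
J_t(g,\mu)&=\min_u\left(C_t(g,u)+2\mu^\top g_t\right).
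\end{align*}
As $C_t$ is strictly convex in $u$, the minimum is a quadratic form
\begin{equation}
J_t(g,\mu)=g^\top H_tg+2\mu^\top\Phi_tg-\mu^\top G_t\mu
\label{triple}
\end{equation}
with $G_t$ and $H_t$ symmetric. Taking $\mu=0$ gives $H_t=V_t-V_0$. Differentiation in $\mu$ shows that the optimal terminal state is
\begin{equation}
g_t=\Phi_tg-G_t\mu .
\label{term}
\end{equation}
For $t=1$, direct minimization and (\ref{v0}) give
\begin{equation}
\begin{aligned}
G_1&=\cB(R+\cB^\top V_0\cB)^{-1}\cB^\top,\\
\Phi_1&=\cA-G_1V_0\cA,\\
H_1&=S^\top V_0\Gamma\Lambda+\Lambda^\top\Gamma^\top V_0\cA-\cA^\top V_0G_1V_0\cA .
\end{aligned}
\label{first}
\end{equation}
The term $Y^\top Y$ has cancelled. Since $\cB$ is a block of $\Gamma$, these matrices depend on $V_0$ only through $V_0\Gamma$, and
\begin{equation}
\begin{gathered}
\rank G_1\le m,\qquad\rank H_1\le3m+2,\\
\rank(\Phi_1-S)\le m+1 .
\end{gathered}
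\label{ranks}
\end{equation}

Algorithm 1 doubles the horizon $t$ repeatedly and stores each $N\times N$ matrix by a generator. The absolute constants $c_1$ and $c_2$ are fixed in Lemma~\ref{lemconv}.

\begin{figure}[h]
\hrule\smallskip
{\bf Algorithm 1: Doubling in Data Coordinates}
\smallskip\hrule\small
\begin{algorithmic}[1]
\State Compute $B=X_+Z^\dagger[0\ \ I_m]^\top$ and $\Gamma=X^\dagger[x_N\ \ B]$.
\State Let $\delta=2^{-\lceil c_1\ell\rceil}$. Compute $V_0\Gamma$ from (\ref{hankel}).
\State Let $t=1$. Form generators of $\Phi_1,G_1,H_1$ from (\ref{first}).
\State While $t<\vartheta^{c_2}$, compute generators of $W=(I+G_tH_t)^{-1}$ and
\begin{align*}
\Phi_{2t}&=\Phi_tW\Phi_t,\\
G_{2t}&=G_t+\Phi_tWG_t\Phi_t^\top,\\
H_{2t}&=H_t+\Phi_t^\top H_tW\Phi_t,
\end{align*}
shorten the last three to length at most $9m+8$, and double $t$.
\State Compute $V_t\cB=V_0\cB+H_t\cB$ and, from it, $\cK(V_t)$.
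\State Return $\hat K=\cK(V_t)X^\dagger$.
\end{algorithmic}
\hrule
\end{figure}

\subsection{Basic results}
The lifted system has $N-n$ modes that the plant does not have. The first lemma shows that the minimum-norm choice in (\ref{lift}) makes them stable, with a margin that depends only on $N$.

\begin{lem}
\label{lemlift}
Let $\cP=X^\top P^*X$ and $\cA_*=\cA-\cB K^*X$. Then $\cR(\cP)=\cP+\delta I$, $\cK(\cP)=K^*X$, and
\begin{equation*}
\sum_{k\ge0}\|\cA_*^k\|\le\beta:=3(N+1)^2\kappa^3 .
\end{equation*}
\end{lem}
\begin{proof}
Put $x=Xg$. By (\ref{inter}), the minimization that defines $g^\top\cR(\cP)g$ is the Bellman minimization for $P^*$ at $x$, plus the constant $\delta\|g\|^2$. This proves both identities.

Let $\Pi=I-X^\dagger X$ be the orthogonal projector onto $\ker X$. Since $\Pi\Gamma=0$, we have $\Pi\cA_*=\Pi S$. By (\ref{inter}),
\begin{equation*}
\cA_*^k=X^\dagger A_*^kX+\Pi\cA_*^k,
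\end{equation*}
and therefore
\begin{equation}
\Pi\cA_*^{k+1}=(\Pi S\Pi)\,\Pi\cA_*^k+\Pi SX^\dagger A_*^kX .
\label{hidden}
\end{equation}
For $v\in\mathbb C^N$, the largest eigenvalue of $(S+S^\top)/2$ gives
\begin{equation*}
|v^*Sv|\le\sum_j|v_j||v_{j+1}|\le\cos\Big(\frac{\pi}{N+1}\Big)\|v\|^2 .
\end{equation*}
Hence the numerical radius $w(\Pi S\Pi)$ is at most $1-2/(N+1)^2$. Every matrix satisfies $\|M\|\le2w(M)$ and Berger's inequality $w(M^k)\le w(M)^k$ \cite{Pearcy}. Thus $\sum_k\|(\Pi S\Pi)^k\|\le(N+1)^2$. Moreover, $\sum_k\|X^\dagger A_*^kX\|\le\kappa^3$. Solving (\ref{hidden}) and summing, we get
\begin{equation*}
\sum_k\|\cA_*^k\|\le\kappa^3+(N+1)^2(1+\kappa^3)\le\beta .\qedhere
\end{equation*}
\end{proof}

The next two lemmas hold for arbitrary $\Gamma$, $U$ and $Y$, whether or not they come from exact data. The composition formulas are those of \cite{Anderson}. We prove them because $H_t$ may be indefinite here.

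\begin{lem}
\label{lemcomp}
For all $t,r\ge1$, the inverse $W_{t,r}=(I+G_tH_r)^{-1}$ exists and
\begin{equation}
\begin{aligned}
\Phi_{t+r}&=\Phi_rW_{t,r}\Phi_t,\\
G_{t+r}&=G_r+\Phi_rW_{t,r}G_t\Phi_r^\top,\\
H_{t+r}&=H_t+\Phi_t^\top H_rW_{t,r}\Phi_t .
\end{aligned}
\label{comp}
\end{equation}
Moreover, $\|G_t\|\le1/\delta$, $\|\Phi_t\|^2\le\|V_t\|/\delta$ and $\|W_{t,r}\|\le1+\|V_0\|\|H_r\|/\delta^2$.
\end{lem}
\begin{proof}
The choice $u=0$ gives $J_t(0,\mu)\le0$, and dropping the stage costs gives $J_t(0,\mu)\ge-\mu^\top V_0^{-1}\mu$. Hence $0\preceq G_t\preceq V_0^{-1}$. For $\mu=0$, (\ref{term}) gives $\Phi_t^\top V_0\Phi_t\preceq V_t$. The first two bounds follow.

Let $\lambda=\delta/\|V_0\|\le1$. Since $V_r\succeq\delta I\succeq\lambda V_0$, we have $H_r\succeq-(1-\lambda)V_0$, and so $I+G_t^{1/2}H_rG_t^{1/2}\succeq\lambda I$. The formula
\begin{equation*}
W_{t,r}=I-G_t^{1/2}\big(I+G_t^{1/2}H_rG_t^{1/2}\big)^{-1}G_t^{1/2}H_r
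\end{equation*}
proves existence and the third bound.

By dynamic programming,
\begin{equation*}
J_{t+r}(g,\mu)=\min_u\big(C_t(g,u)+J_r(g_t,\mu)\big).
\end{equation*}
Let $v$ be the value of $g_t$ at the minimizer, and fix $\mu'=H_rv+\Phi_r^\top\mu$. At this point, the objective above and $C_t+2\mu'^\top g_t$ have the same gradient in $(g,u)$. By convexity, the same input attains $J_t(g,\mu')$. Then (\ref{term}) gives $v=\Phi_tg-G_t\mu'$, that is,
\begin{equation*}
v=W_{t,r}(\Phi_tg-G_t\Phi_r^\top\mu).
\end{equation*}
Differentiating $J_{t+r}$ in $\mu$ and in $g$, we obtain
\begin{align*}
\Phi_{t+r}g-G_{t+r}\mu&=\Phi_rv-G_r\mu,\\
H_{t+r}g+\Phi_{t+r}^\top\mu&=H_tg+\Phi_t^\top\mu' .
\end{align*}
Substitution of $v$ and $\mu'$ yields (\ref{comp}).
\end{proof}

The following lemma is the reason why Step 4 is cheap.

\begin{lem}
\label{lemrank}
For every $t\ge1$, the matrices $\nabla\Phi_t$, $\nabla G_t$ and $\nabla H_t$ have rank at most $9m+8$.
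\end{lem}
\begin{proof}
By (\ref{ranks}), $W_{t,1}-I$ has rank at most $3m+2$ and $W_{1,t}-I$ has rank at most $m$. Using (\ref{comp}) with the indices $(t,1)$ gives
\begin{align*}
\rank(\Phi_{t+1}-S\Phi_t)&\le4m+3,\\
\rank(G_{t+1}-SG_tS^\top)&\le6m+4,\\
\rank(H_{t+1}-H_t)&\le3m+2 .
\end{align*}
Using it with the indices $(1,t)$ gives
\begin{align*}
\rank(\Phi_{t+1}-\Phi_tS)&\le2m+1,\\
\rank(G_{t+1}-G_t)&\le m,\\
\rank(H_{t+1}-S^\top H_tS)&\le6m+4 .
\end{align*}
Hence $\Phi_tS-S\Phi_t$, $\nabla G_t$ and $S^\top H_tS-H_t$ have ranks at most $6m+4$, $7m+4$ and $9m+6$. By (\ref{shift}), $\nabla\Phi_t$ differs from $(\Phi_tS-S\Phi_t)S^\top$ by rank at most one, and $\nabla H_t$ differs from $S(S^\top H_tS-H_t)S^\top$ by rank at most two.
\end{proof}

\section{Algorithm Analysis}
\label{secana}

We first show that a moderate horizon, and hence $O(\ell)$ doublings, is enough. The lemma allows perturbations so that it can be used again in Section~\ref{secrob}.

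\begin{lem}
\label{lemconv}
There are absolute constants $c_1,c_2,c_3$ with the following property. Let $\delta=2^{-\lceil c_1\ell\rceil}$, and let the lifted problem be formed from matrices within $\vartheta^{-c_3}$ of the exact $\Gamma$, $U$ and $Y$. Then $V_t$ is moderate uniformly in $t$, and
\begin{equation*}
\|\cK(V_t)-K^*X\|\le\frac{\varepsilon}{2\kappa}\qquad\text{for }t\ge\vartheta^{c_2}.
\end{equation*}
\end{lem}
\begin{proof}
Keep the exact $\cP$ and $\cA_*$ of Lemma~\ref{lemlift}, and let $\cF=\cA-\cB\cK(\cP)$ in the perturbed problem. The quantities $\cA$, $\cB$, $\cP$, $V_0$ and $\beta$ are moderate, with exponents that do not depend on $c_1,c_2,c_3$. Since $R+\cB^\top\cP\cB\succeq I/\kappa$, the matrices $\cR(\cP)$, $\cK(\cP)$ and $\cF$ are Lipschitz in the perturbation with moderate constants. Given $c_1$, Lemma~\ref{lemlift} therefore allows us to choose $c_3$ so that
\begin{equation}
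\begin{gathered}
\cP\preceq\cR(\cP)\preceq\cP+2\delta I,\\
\|\cF-\cA_*\|\le\frac1{2\beta},\qquad\|\cK(\cP)-K^*X\|\le\frac{\varepsilon}{4\kappa}.
\end{gathered}
\label{pert}
\end{equation}
Summing norms in
\begin{equation}
\cF^k=\cA_*^k+\sum_{j<k}\cA_*^{k-1-j}(\cF-\cA_*)\cF^j
\label{voc}
\end{equation}
gives $\sum_k\|\cF^k\|\le2\beta$. Consequently, $t\|\cF^t\|\le\sum_{k<t}\|\cF^k\|\|\cF^{t-k}\|\le4\beta^2$.

Under the feedback $u=-\cK(\cP)g$, the stage cost has the matrix $\cR(\cP)-\cF^\top\cP\cF\preceq\cP-\cF^\top\cP\cF+2\delta I$. Summing over $t$ steps,
\begin{equation}
V_t\preceq\cP+\left(8\delta\beta^2+16\beta^4\|V_0\|/t^2\right)I .
\label{upper}
\end{equation}
In particular, $V_t$ is moderate.

Now take the optimal trajectory for horizon $t$ from $g$, with cost $a=g^\top V_tg$. Since $f(g_k,u_k)\ge\delta\|g_k\|^2$, some $k<t$ has $\|g_k\|^2\le a/(\delta t)$. Applying $\cP\preceq\cR(\cP)$ along the first $k$ steps gives
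\begin{equation*}
g^\top\cP g\le a+g_k^\top\cP g_k\le a\left(1+\|\cP\|/(\delta t)\right).
\end{equation*}
Hence
\begin{equation}
V_t\succeq\cP-\frac{\|\cP\|^2}{\delta t}I .
\label{lower}
\end{equation}
By (\ref{gain}), $\|\cK(V_t)-\cK(\cP)\|\le2\kappa\beta\|\cB\|\|V_t-\cP\|$. In view of (\ref{upper}) and (\ref{lower}), this is at most $\varepsilon/(4\kappa)$ if first $c_1$ and then $c_2$ are chosen large enough. The result follows from (\ref{pert}).
\end{proof}

\begin{thm}
\label{thmain}
Let Assumption~\ref{asm} hold, and let $Q$ be diagonal or $Y$ be recorded. Algorithm 1 returns $\hat K$ with $\|\hat K-K^*\|\le\varepsilon$. It uses $3m+1$ data solves and
\begin{equation}
O\big(mN(n+p\log N+m\ell\log^2N)\big)
\label{count}
\end{equation}
further operations.
\end{thm}
\begin{proof}
By Lemmas~\ref{lemcomp} and \ref{lemrank}, Step 4 is well defined and computes the matrices in (\ref{triple}) exactly. Since $XX^\dagger=I$, Lemma~\ref{lemconv} gives
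\begin{equation*}
\|\hat K-K^*\|\le\|\cK(V_t)-K^*X\|\,\|X^\dagger\|\le\varepsilon/2 .
\end{equation*}
Steps 1 and 6 use $2m+1$ and $m$ data solves, and $O(m(n+m)N)$ operations for products with data matrices. Step 2 takes $O(mpN\log N)$ operations, and Steps 3 and 5 take $O(m^2N\log N)$. By Lemma~\ref{lemfast}, each of the $O(\ell)$ repetitions of Step 4 takes $O(m^2N\log^2N)$.
\end{proof}

For fixed $m$, one iteration thus costs $O(N\log^2N)$ operations, in place of the $O(n^3)$ of the Sylvester equation in \cite{Lopez}. The deadbeat initialization used there is not needed.

\section{A Controller in Input-Output Form}
\label{secio}

Dense solves are needed only to express the controller in the given state coordinates. Suppose that the system is observable from a known scalar output $w_k=d^\top x_k$. Almost every $d$ has this property if the minimal polynomial of $A$ has degree $n$. Let
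\begin{equation*}
\xi_k=(u_{k-n},\ldots,u_{k-1},w_{k-n},\ldots,w_{k-1}).
\end{equation*}
By observability, $(x_{k-n},u_{k-n},\ldots,u_{k-1})\mapsto\xi_k$ is a linear bijection. Hence $\xi_k$ is the state of a linear system, $x_k=T_\xi\xi_k$ for some matrix $T_\xi$, and the optimal feedback reads $u_k=-K^*T_\xi\xi_k$ for $k\ge n$.

\begin{thm}
\label{thio}
Let $(A,B)$ be controllable, $(A,d^\top)$ observable, and the input PE of order $2n+1$. Let $Q$ be diagonal or $Y$ be recorded, and let $\kappa$ be the bound of Assumption~\ref{asm} for the system with state $\xi_k$. Then $K^*T_\xi$ can be computed to accuracy $\varepsilon$ with a total number of operations given by (\ref{count}).
\end{thm}
\begin{proof}
The matrix $T_\xi^\top P^*T_\xi$ solves the Riccati equation of the extended system, with gain $K^*T_\xi$. Under this gain $x_k$ tends to zero, hence so do $u_k$, $w_k$ and $\xi_k$. The solution is therefore stabilizing. By Lemma~\ref{lemwil} with $L=n+1$, the matrix $Z_\xi$ with columns $(\xi_k,u_k)$, $n\le k<N$, has full row rank. Thus Theorem~\ref{thmain} applies, with the same performance output.

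Forming the samples $w_k$ takes $O(nN)$ operations. After sorting the rows by signal and reversing the columns, $Z_\xi$ is a stack of $m+1$ Toeplitz matrices. Each product with a data matrix therefore takes $O(mN\log N)$ operations. Moreover, $Z_\xi-SZ_\xi S^\top$ vanishes outside one column and $m+1$ rows. Formula (\ref{prod}) also holds for rectangular factors, and gives a generator of length $O(m)$ of $Z_\xi Z_\xi^\top$. The same is true for the Gram matrix of the states. By Lemma~\ref{lemfast}, all data solves together take $O(m^2N\log^2N)$ operations.
\end{proof}

For fixed $m$ and $p\le n$, this is $O(nN\log^2N)$ operations even if $\kappa/\varepsilon$ is as large as $2^{O(n)}$ and $\log N=O(n)$. Note that this count refers to exact arithmetic.

\section{Robustness Properties of the Algorithm}
\label{secrob}

We now allow measurement noise, iterative solves and rounding. A \emph{pass} over the data reads the records of the scalar signals one after another, that is, row by row. The read-only input does not count as working memory.

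In finite precision, we replace the inversion in Lemma~\ref{lemfast} by a variant of the homotopic method in \cite{Pan}. Sums, transposes and the products (\ref{prod}) require only FFTs and vector operations. On moderate inputs, these are accurate to $2^{-b}$ with $O(b)$-bit numbers whenever $b\ge\ell$.

\begin{lem}
\label{leminv}
Let $M$ have a moderate generator of bounded length, and let $M^{-1}$ be moderate. For $b\ge\ell$, a moderate generator of bounded length of a matrix within $2^{-b}$ of $M^{-1}$ can be computed in $Nb^{O(1)}$ bit operations.
\end{lem}
\begin{proof}
Since $M^{-1}=(M^\top M)^{-1}M^\top$, we may assume after scaling that $M$ is symmetric with $2^{-r}I\preceq M\preceq I$ and $r=O(\ell)$. Put $M_{-1}=2I$, $M_j=M+2^{-j}I$ for $0\le j\le r$, and $M_{r+1}=M$. These matrices commute and satisfy $\frac12M_{j-1}\preceq M_j\preceq M_{j-1}$. Thus $\|I-M_{j-1}^{-1}M_j\|\le1/2$.

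Suppose that we have a generator of a matrix $\hat W$ within $1/8$ of $M_{j-1}^{-1}$. As $\|M_j\|\le2$, the iteration $v\leftarrow v+\hat W(z-M_jv)$ contracts by the factor $3/4$. For moderate $z$, it solves $M_jv=z$ to accuracy $2^{-b}\vartheta^{-c}$ in $O(b)$ steps, and the accumulated rounding error is at most four times that of one step. By (\ref{inv}) and (\ref{recon}), a bounded number of such solves gives a generator of a matrix within $2^{-b-3}$ of $M_j^{-1}$. Its length exceeds that of the generator of $M_j$ by two. Neither lengths nor errors accumulate in $j$, because $\hat W$ serves only as a preconditioner. Induction on $j$ completes the proof.
\end{proof}

\begin{thm}
\label{thbit}
Let the conditions of Theorem~\ref{thmain} hold. Let the measured data matrices be within $\vartheta^{-c_4}$ of the exact ones, where $c_4$ is a sufficiently large absolute constant. Suppose that the singular values of the measured $Z$ lie in a known interval $[\sigma,\chi\sigma]$ with $\sigma>0$. Then $K^*$ can be computed to accuracy $\varepsilon$ in
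\begin{equation*}
O\big(mN(\chi(n+m)\ell+p\log N+m\ell\log^2N)\big)
\end{equation*}
operations. For fixed $m$ and $p\le n$, it can be computed with $\chi nN\ell^{O(1)}$ bit operations, $N\ell^{O(1)}$ bits of working memory and $O(\chi\ell)$ passes.
\end{thm}
\begin{proof}
The pseudoinverses of $X$ and $Z$ are Lipschitz near the exact data with moderate constants. If $c_4$ is large and the data solves have errors at most $\vartheta^{-c_4}$, then the computed $\Gamma$ and the measured $U$ and $Y$ satisfy the hypothesis of Lemma~\ref{lemconv}. Step 6 then gives an error of at most $3\varepsilon/4$.

For the solves, we may assume $\chi\le4\kappa^2$ by Assumption~\ref{asm}. We apply the heavy-ball iteration \cite{Polyak}
\begin{equation*}
v_{j+1}=v_j+\frac{4(z-ZZ^\top v_j)}{\sigma^2(\chi+1)^2}+\zeta^2(v_j-v_{j-1}),
\end{equation*}
where $\zeta=(\chi-1)/(\chi+1)$. On each eigenspace of $ZZ^\top$, both characteristic roots have modulus $\zeta$, so the impulse response of the error recursion is at most $(j+1)\zeta^j$. Thus $O(\chi\ell)$ steps suffice, and rounding errors are amplified by at most $(1-\zeta)^{-2}\le\chi^2$. The same holds for $XX^\top$, whose spectrum lies in the same interval. One step takes $O((n+m)N)$ operations and two passes. Together with (\ref{count}), this proves the first claim.

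Let now $m$ be fixed. Regard the computed $\Gamma$ and the measured $U$ and $Y$ as the exact input of Steps 2--5, and carry out these steps to accuracy $2^{-b}$. Step 2 needs one pass, because (\ref{hankel}) is a sum over the rows of $Y$. In Step 4, invert by Lemma~\ref{leminv}, and shorten a generator $(F_1,F_2)$ by truncating the singular value decomposition of $F_1F_2^\top$ to rank $9m+8$. The truncation needs two thin QR factorizations and one decomposition of bounded size. These are backward stable \cite{Golub}, take $Nb^{O(1)}$ bit operations, and produce moderate generators.

By Lemmas~\ref{lemcomp} and \ref{lemconv}, the exact matrices $\Phi_t$, $G_t$, $H_t$ and $W_{t,t}$ are moderate uniformly in $t$. Hence, if the computed triple has error $\eta\le\vartheta^{-c}$ with $c$ large enough, Lemma~\ref{leminv} applies and the next triple has error at most $\vartheta^{c}(\eta+2^{-b})$ before truncation. The exact displacements have rank at most $9m+8$ by Lemma~\ref{lemrank}. Truncation therefore at most doubles the error of a displacement, up to rounding. By (\ref{recon}), it multiplies the error of the matrix by at most $4N$.

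After $O(\ell)$ doublings and Steps 5 and 6, the total effect of rounding is at most $\vartheta^{O(\ell)}2^{-b}$. A suitable $b=O(\ell^2)$ keeps $\eta$ in the required range and makes this effect at most $\varepsilon/4$. Only $O(N)$ numbers are stored at any time, which proves the second claim.
\end{proof}

\section{Efficiency Comparison with Model-Based Design}
\label{seccomp}

This section compares Algorithm 1 with all algorithms that start from the model. Throughout, $m=1$ and $R=1$. The reductions use a small state weight, for which the solution is close to the classical minimum-energy regulator.

\begin{lem}
\label{lemsmall}
Let $A^{-1}$ be stable, and let $\Sigma\succ0$ satisfy $A\Sigma A^\top=\Sigma+BB^\top$. Put
\begin{equation*}
P_0=\Sigma^{-1},\qquad K_0=\frac{B^\top P_0A}{1+B^\top P_0B},\qquad F=A-BK_0 .
\end{equation*}
Then $F=\Sigma A^{-\top}\Sigma^{-1}$ and $1+B^\top P_0B=(\det A)^2$. Moreover, let $Q=qQ_0$ with $Q_0\succ0$ and $0<q\le1$, and let $L=\sum_k(F^\top)^kQ_0F^k$. Then
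\begin{equation*}
\|K^*-K_0\|\le q\tau^c,\qquad\|P^*-P_0-qL\|\le q^2\tau^c,
\end{equation*}
where $\tau\ge2$ bounds $\|A\|$, $\|B\|$, $\|P_0\|$, $\|Q_0\|$ and $\sum_k\|F^k\|$.
\end{lem}
\begin{proof}
The matrix inversion lemma gives $F=\Sigma(\Sigma+BB^\top)^{-1}A=\Sigma A^{-\top}\Sigma^{-1}$. Taking determinants in the equation for $\Sigma$ gives the second identity. Since $F$ is stable and $A^\top P_0F=P_0$, the matrix $P_0$ is the stabilizing Riccati solution for $Q=0$. It is thus the least input energy of a stabilizing feedback, so $P_0\preceq P^*$. The cost of $K_0$ is $P_0+qL$, so $P^*\preceq P_0+qL$. Now (\ref{gain}) bounds $\Delta=K^*-K_0$. The last bound follows by completing the square:
\begin{equation*}
P_0+qL-P^*=(1+B^\top P^*B)\sum_k(F^\top)^k\Delta^\top\Delta F^k .\qedhere
\end{equation*}
\end{proof}

\subsection{The model is a harder input than the trajectory}
Let $n\ge8$, $\rho=1+1/n$ and $\gamma=n^{-5}$, and let $S_{\rm c}=S+e_1e_n^\top$ be the cyclic shift. For $E\in\{0,1\}^{n\times n}$ with zero diagonal, consider
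\begin{equation}
A=\rho S_{\rm c}(I+\gamma E),\quad B=Ae_1,\quad Q=n^{-c_5}I,
\label{family}
\end{equation}
and the accuracy $\varepsilon=n^{-c_5}$. Let the experiment be $x_0=0$, $N=2n+1$, $u_n=1$ and $u_k=0$ for $k\ne n$. This input is PE of order $n+1$.

\begin{thm}
\label{thsep}
For a sufficiently large absolute integer $c_5$, the following statements hold for the plants (\ref{family}).
\begin{enumerate}
\item From the trajectory, $K^*$ can be computed to accuracy $\varepsilon$ with $n^2\log^{O(1)}n$ bit operations, $n\log^{O(1)}n$ bits of working memory and $O(\log n)$ passes.
\item One call to any algorithm that computes $K^*$ to accuracy $\varepsilon$ from $(A,B)$, and $n^2\log^{O(1)}n$ further bit operations, suffice to count the triangles of any graph with $n$ vertices.
\item If such an algorithm reads $[A\ B]$ row by row in $r$ passes, it needs $\Omega(n^2/r)$ bits of memory. This holds also for randomized algorithms with success probability $2/3$.
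\end{enumerate}
\end{thm}
\begin{proof}
Since $\|\gamma E\|\le n^{-4}$, we have $\|A^{-1}\|\le1-1/(2n)$ and, for $|k|\le n$,
\begin{equation*}
\|\rho^{-k}A^k-S_{\rm c}^k\|\le(1-n^{-4})^{-n}-1\le2n^{-3}.
\end{equation*}
For any $n$ consecutive exponents in this range, the vectors $\rho^{-k}A^ke_1$ therefore form a matrix within $2n^{-5/2}<0.02$ of a permutation matrix. Also, $\rho^n<2.72$. It follows that
\begin{equation*}
\Sigma=\sum_{k\ge0}A^{-k}e_1e_1^\top(A^{-k})^\top
\end{equation*}
satisfies $I/8\preceq\Sigma\preceq2nI$. As $A\Sigma A^\top=\Sigma+BB^\top$, Lemma~\ref{lemsmall} applies with $\tau=32n^2$.

The nonzero columns of $X$ are $x_{n+k}=A^ke_1$, $1\le k\le n$, and $U$ is a unit vector orthogonal to the rows of $X$. Hence the singular values of $Z$ lie in $[0.98,2.78]$, and we may take $\chi=3$. By Lemma~\ref{lemsmall} and (\ref{decay}), Assumption~\ref{asm} holds with $\kappa=n^{O(1)}$. Theorem~\ref{thbit} gives 1).

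Since $Ae_1=B$, Lemma~\ref{lemsmall} yields
\begin{equation*}
1-K_0e_1=\frac1{1+B^\top P_0B}=\rho^{-2n}\det(I+\gamma E)^{-2},
\end{equation*}
and this number exceeds $1/8$. For large $c_5$, an $\varepsilon$-accurate gain is within $n^{-18}$ of $K_0$. Its first entry thus determines, to within $n^{-17}$,
\begin{equation*}
\ln\det(I+\gamma E)=-\frac{\gamma^2}2\tr E^2+\frac{\gamma^3}3\tr E^3-\cdots .
\end{equation*}
Because $0\le\tr E^j\le n^j$, the terms of order at least three sum to at most $n^{-12}/2$ in modulus, and those of order at least four to at most $n^{-16}/3$. Multiplying by $-2n^{10}$ and rounding gives the integer $\tr E^2$. After its term is removed, multiplying by $3n^{15}$ gives $\tr E^3$ with an error of at most $3n^{-2}+n^{-1}<1/2$. If $E$ is the adjacency matrix of a graph, $\tr E^3$ is six times the number of triangles. This proves 2).

Each row of $[A\ B]$ depends on exactly one row of $E$. Let $I_1$ index the rows of $E$ that determine the first $\lfloor n/2\rfloor$ rows of $[A\ B]$, and let $I_2$ index the others. Suppose that two players hold subsets $D_1,D_2\subseteq I_1\times I_2$. Set $E_{ij}=1$ for $(i,j)\in D_1$, $E_{ji}=1$ for $(i,j)\in D_2$, and all other entries to zero. Then $\tr E^2=2|D_1\cap D_2|$. The players can run the algorithm by exchanging its memory at most $2r$ times, and so decide whether $D_1\cap D_2$ is empty. Deciding disjointness of subsets of a set of size $s$ with success probability $2/3$ requires $\Omega(s)$ bits of communication \cite{KS}. Here $s=\lfloor n^2/4\rfloor$, which proves 3).
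\end{proof}

The fastest known algorithms for detecting a triangle in a dense graph take time $n^{\omega+o(1)}$, and this is conjectured to be optimal \cite{AVW}. Under that conjecture, the exponent of the problem is $2$ from the trajectory and at least $\omega$ from the model. Statement 3) needs no conjecture.

\begin{rem}
The model is itself a set of $n+1$ transitions, with $Z=I$ and $X_+=[A\ B]$. Statements 2) and 3) therefore apply to every method that is correct for arbitrary sets of transitions of full rank, such as the Sylvester iteration of \cite{Lopez} and the programs of \cite{DeTe20}. Supplying a stabilizing gain does not help, because $K=e_1^\top$ stabilizes all plants (\ref{family}). Indeed, $A-Be_1^\top$ is within $2n^{-4}$ of the nilpotent matrix $\rho S_{\rm c}(I-e_1e_1^\top)$, whose powers have norms summing to at most $3n$, and the argument in (\ref{voc}) applies.
\end{rem}

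\subsection{Linear solves, identification and dense weights}
For a nonsingular $T\in\R^{n\times n}$, consider the trajectory
\begin{equation}
\begin{gathered}
x_0=0,\quad u_0=1,\quad x_{n+1}=2Te_1,\\
x_k=Te_k,\quad u_k=0\qquad(1\le k\le n).
\end{gathered}
\label{trajT}
\end{equation}
The singular values of $Z$ are those of $T$ together with $1$.

\begin{thm}
\label{thconv}
Each of the following reductions uses $O(n^2)$ operations and one call on a trajectory of the form (\ref{trajT}).
\begin{enumerate}
\item Solving a nonsingular linear system of size $n-1$ to accuracy $\varepsilon$ reduces to data-based LQR, with $Q$ a positive multiple of $I$ and accuracy $\varepsilon/2$. The bound $\kappa$ is polynomial in $n$, $1/\varepsilon$, and the norms of the matrix, its inverse and the right-hand side.
\item Multiplying two matrices of size $n/3-1$ with entries in $[-1,1]$ to accuracy $\varepsilon$ reduces to identifying $A$ to accuracy $\varepsilon/(4n^4)$, from data with $\chi\le3$.
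\item Counting the triangles of a graph with $n$ vertices reduces to data-based LQR with a given dense $Q\succ0$ and no record of $Y$, where $\chi\le3$ and $\kappa/\varepsilon=n^{O(1)}$.
\end{enumerate}
\end{thm}
\begin{proof}
The only system consistent with (\ref{trajT}) is $A=TA_{\rm c}T^{-1}$, $B=Te_1$, where $A_{\rm c}=S+2e_1e_n^\top$. Since $A_{\rm c}^n=2I$, Lemma~\ref{lemsmall} applies in the coordinates $T^{-1}x$, with
\begin{equation*}
\Sigma=I/3,\qquad K_0=\tfrac32e_n^\top,\qquad F=S+\tfrac12e_1e_n^\top,
\end{equation*}
and $\sum_k\|F^k\|\le2n$. In these coordinates the weight is $T^\top QT$ and the optimal gain is $K^*T$.

1) To solve $M^\top v=z$, take $Q=qI$ and
\begin{equation*}
T=\begin{bmatrix}M&0\\-z^\top&1\end{bmatrix}.
\end{equation*}
Then $K_0T^{-1}=\frac32[v^\top\ \ 1]$. By Lemma~\ref{lemsmall}, $K^*$ is within $\varepsilon/2$ of this vector for an inverse-polynomial $q$. The bound on $\kappa$ follows from (\ref{decay}).

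2) Let $n=3s$, and pad the factors with a zero last row and column to obtain $M_1,M_2\in\R^{s\times s}$. Define $D\in\R^{s\times s}$ by $De_1=0$ and $De_{j+1}=SDe_j+M_1e_j$. Then $DS-SD$ agrees with $M_1$ except in the last column, so $(DS-SD)M_2=M_1M_2$. Put
\begin{equation*}
T=I+\frac{E}{2n^2},\qquad E=\begin{bmatrix}0&D&0\\0&0&M_2\\0&0&0\end{bmatrix}.
\end{equation*}
As $\|E\|\le n^2$, we have $\chi\le3$. Since $Te_1=e_1$ and $e_n^\top T=e_n^\top$,
\begin{equation*}
A-A_{\rm c}=\frac1{2n^2}(ES-SE)T^{-1}.
\end{equation*}
The first block row of $ES-SE$ is $[0\ \ DS-SD\ \ 0]$, and the $(2,3)$ block of $T^{-1}$ is $-M_2/(2n^2)$. Hence the $(1,3)$ block of $A-A_{\rm c}$ equals $-M_1M_2/(4n^4)$.

3) Let $E$ be the adjacency matrix, $T=I+E/(2n)$ and $Q=qT$. Then $\chi\le3$, and the transformed weight is $qT^3$. Since $F^{jn+i-1}e_1=2^{-j}e_i$ for $1\le i\le n$, we have $e_1^\top Le_1=\frac43\tr T^3$. By Lemma~\ref{lemsmall}, the number $a=B^\top P^*B$ satisfies
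\begin{equation*}
\left|a-3-\tfrac43q\tr T^3\right|\le q^2n^c .
\end{equation*}
From $ATe_n=2B$ we get $K^*Te_n=2a/(1+a)$, so the gain determines $a$. Finally,
\begin{equation*}
\tr T^3=n+\frac{3\tr E^2}{4n^2}+\frac{\tr E^3}{8n^3},
\end{equation*}
and $\tr E^2$ is computed directly. For $q$ a sufficiently small inverse power of $n$ and $\varepsilon=q^2$, rounding gives $\tr E^3$.
\end{proof}

A data solve is a linear system with the square matrix $\left[\begin{smallmatrix}I&Z^\top\\Z&0\end{smallmatrix}\right]$, or its analogue for $X$. For fixed $m$, diagonal $Q$ and $N=O(n)$, Theorems~\ref{thmain} and \ref{thconv} therefore give reductions in both directions between data-based LQR and linear systems of size $O(n)$, with nearly linear overhead.

\section{Conclusion}
\label{secconc}
With a fixed number of inputs and a diagonal state weight, computing the LQR gain from one trajectory costs a few linear solves and nearly linear additional work. For well-conditioned data the total is nearly linear. On data of this kind, identification is at least as hard as matrix multiplication, and the subsequent model-based design is at least as hard as triangle counting.

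These results have limits. The separation in time is conditional and disappears if $\omega=2$, while the unconditional separation concerns memory under row-wise access. The condition number $\chi$ can be exponentially large for plants that are hard to control. Theorem~\ref{thbit} is then of no use, although Theorems~\ref{thmain} and \ref{thio} still apply under their assumptions. Only inverse-polynomial noise is covered, and the bounds are asymptotic and have not been tested numerically. Whether a comparable saving is possible under large process noise remains open.

\end{document}
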